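\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbf{E}}
\newcommand{\KT}{\mathbf{K}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\GS}{\texttt{LDP-GridSort}}

\begin{document}
\title{Optimal Aggregation of Mallows Rankings under\\ Local Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In locally differentially private rank aggregation, an untrusted curator combines randomized reports from $n$ agents into one ranking of $m$ alternatives. For the \textsf{Mallows} model with dispersion parameter $\theta$, Yan, Li and Liu bound the expected number of wrongly ordered pairs by $m^2\exp(-\Omega(\theta^2t/m))$, where $t=n\min\{\epsilon,\epsilon^2\}/m$. We propose a one-round protocol \GS{} whose expected error, for every $\epsilon\le m$, is
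\[
O\Big(\min\Big\{m^2,\ m^2e^{-\Omega(t)}+\frac{m}{\theta\sqrt t}\,e^{-\Omega(\theta^2t)}\Big\}\Big).
\]
This improves the exponent by a factor of order $m$. For $\theta\le0.9$ we prove a lower bound of the same form against all protocols, with any amount of interaction. In that range, $\Theta\big(m\log(m/\delta)/(\theta^2\min\{\epsilon,\epsilon^2\})\big)$ agents are necessary and sufficient to recover the ground truth ranking with probability $1-\delta$. This number is attained in one round and without knowledge of $\theta$.
\end{abstract}

\section{Introduction}

Rank aggregation turns the conflicting preferences of many agents into a single ordering of the alternatives. In crowdsourcing and in social choice, the preferences are often regarded as noisy copies of a ground truth ranking, and the \textsf{Mallows} model~\cite{Mallows} is the classical description of this noise. The main cost of a survey is then the number of agents needed to identify the ground truth.

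A ranking can disclose sensitive opinions. Under the central model of differential privacy (DP), a trusted curator sees all rankings and protects only the published result~\cite{Shang,Hay}. Under the local model (LDP)~\cite{KLNRS}, each agent randomizes her own reports, so the curator need not be trusted.

Yan, Li and Liu~\cite{YLL} formulated rank aggregation in the local model. Their protocol \texttt{LDP-KwikSort} asks each agent a few randomized pairwise comparisons. Since the agents are spread over all $\binom m2$ pairs, its error bound falls below one only when $n$ is of order $m^2\log m/(\epsilon^2\theta^2)$, for $\epsilon\le1$. This leaves two questions: a) how small can the error of a one-round protocol be, and b) can further interaction make it smaller?

We answer both questions up to absolute constants, including constants in the exponents.
\begin{enumerate}
\item We propose \GS{}, in which an agent reports on the position of an alternative, randomly rounded to a grid. The protocol has one round, runs in polynomial time, and improves the error exponent of~\cite{YLL} by a factor of order $m$ (Theorem~\ref{thm:upper}). Its grid width is set from a lower bound on $\theta$. If none is available, the same error is reached in two rounds, or in one round with $O(\log m)$ times as many agents (Theorem~\ref{thm:adapt}).
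\item For $\theta\le0.9$, we prove a matching lower bound for every number of agents, even against fully interactive protocols (Theorem~\ref{thm:lower}). We also determine the number of agents needed for exact recovery, for which one round suffices with no information on $\theta$ (Theorem~\ref{thm:exact}).
\item We show that the improvement has to use more than pairwise margins, which are the property behind the exponent of~\cite{YLL}. Under that property alone, every one-round protocol needs quadratically many agents (Theorem~\ref{thm:margin}).
\end{enumerate}

Section~\ref{sec:pre} gives the background and Section~\ref{sec:rel} reviews earlier work. Section~\ref{sec:prot} describes the protocol, Section~\ref{sec:ana} contains the theorems and their proofs, and Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

This section recalls the ranking model, the privacy model and some standard inequalities. Throughout, $m\ge2$ and $0<\epsilon\le m$. Logarithms are natural, and $c,C$ denote positive absolute constants that may change between occurrences. Table~\ref{tab:not} collects the notation.

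\begin{table}[h]
\centering\small
\caption{Notations}\label{tab:not}
\begin{tabular}{l|l}
\hline
$A=\{a_1,\dots,a_m\}$ & the alternatives\\
$L_i$, $\sigma$, $\widehat L$ & ranking of agent $i$, ground truth ranking, output ranking\\
$\theta$, $\phi=1-\theta$ & dispersion parameter and its complement\\
$\ell=\sum_{j=0}^{m-1}\phi^j$ & spatial scale of the noise\\
$\kappa=\min\{\epsilon,\epsilon^2\}$ & effective privacy budget\\
$t=n\kappa/m$ & effective number of reports per alternative\\
$K$, $W$ & number of reports per agent, grid width\\
\hline
\end{tabular}
\end{table}

\subsection{Rank Aggregation}

A ranking is a bijection $L:A\to\{0,\dots,m-1\}$, and $L(a)$ is the position of $a$. The Kendall tau distance $\KT(L,L')$ counts the pairs that $L$ and $L'$ order differently. Diaconis and Graham~\cite{DG} proved that
\begin{equation}\label{eq:dg}
\KT(L,L')\le\sum_{a\in A}|L(a)-L'(a)|\le2\KT(L,L').
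\end{equation}

\begin{definition}[\textsf{Mallows} model~\cite{Mallows}]
For a ranking $\sigma$ and $\theta\in(0,1]$, the distribution $P_\sigma$ is given by $P_\sigma(L)\propto\phi^{\KT(L,\sigma)}$, where $\phi=1-\theta$ and $0^0=1$.
\end{definition}

As in~\cite{YLL}, a larger $\theta$ means less noise, and we write $\theta^*=\theta/(2-\theta)$. Since $\theta\ell=1-\phi^m\ge1-e^{-\theta m}$,
\begin{equation}\label{eq:ell}
\tfrac12\min\{m,1/\theta\}\le\ell\le\min\{m,1/\theta\}.
\end{equation}

For $L\sim P_\sigma$, let $X_r=L(\sigma^{-1}(r))$ be the observed position of the alternative whose true position is $r$. We use the \emph{repeated insertion} description of the model~\cite{Doignon}. For $r=0,\dots,m-1$ in turn, $\sigma^{-1}(r)$ is inserted into the current list in front of exactly $Z_r$ of its members. The $Z_r\in\{0,\dots,r\}$ are independent, with $\Pr[Z_r=z]\propto\phi^z$. They determine $L$ and sum to $\KT(L,\sigma)$.

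\subsection{Local Differential Privacy}

In an interactive protocol, each message depends on the earlier messages, on public coins, and on the ranking and private coins of its sender. The next sender may be chosen adaptively, and an agent may speak many times. The \emph{transcript} $Y$ consists of the messages, the public coins and the curator's coins, and it determines the output. In a \emph{one-round} protocol, no message depends on another agent's message.

\begin{definition}[$\epsilon$-LDP]
A channel is $\epsilon$-DP if changing its input changes the probability of each output event by a factor of at most $e^\epsilon$. A protocol is $\epsilon$-LDP if the channel from $L_i$ to $Y$ is $\epsilon$-DP for every $i$ and all values of the other rankings.
\end{definition}

Grouping the conditional densities of the messages by sender shows that, given the rankings, $Y$ has a density of the form
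\begin{equation}\label{eq:rect}
\textstyle\prod_{i=1}^nq_i(y,L_i)
\end{equation}
with respect to a measure that does not depend on the rankings. Sums over $y$ are to be read as integrals when messages are continuous.

\subsection{Information Inequalities}

We use the following standard facts. For distributions $M,M'$ and an event $E$, the Bretagnolle--Huber inequality and the data processing inequality state that
\begin{align}
M(E)+M'(E^c)&\ge\tfrac12e^{-\KL(M\|M')},\label{eq:bh}\\
\KL(M\|M')&\ge\mathrm{kl}\big(M(E)\,\|\,M'(E)\big)\ge M(E)\log\frac1{M'(E)}-\log2,\label{eq:dp}
\end{align}
where $\mathrm{kl}$ is the binary divergence. The Donsker--Varadhan inequality states that $\E_Mf\le\KL(M\|M')+\log\E_{M'}e^f$ for bounded $f$.

\section{Related Work}\label{sec:rel}

The closest result is the utility theorem of Yan et al.~\cite[Theorem 2]{YLL}. With $K$ queries per agent, it states that fewer than $6\mu$ pairs are estimated wrongly with probability at least $1-2^{-6\mu}$. Here
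\[
\mu=m(m-1)\exp\Big(-\frac{\epsilon^2K}{(\epsilon+2K)^2}\cdot\frac{{\theta^*}^2n}{m(m-1)}\Big)
\]
is their bound on the expected number of wrong pairs. For the best $K$, the exponent is of order $\theta^2t/m$.

Later work under the local model mostly concerns worst-case profiles. For the Kemeny objective and $\epsilon\le1$, Alabi et al.~\cite{Alabi} obtained ratio $1+\xi$ with additive error $O_\xi(m^3/(\epsilon\sqrt n))$. Hillebrand et al.~\cite{H1} obtained ratio $2$ with additive error $\widetilde O(m^{2.5}/(\epsilon\sqrt n))=\widetilde O(m^2/\sqrt t)$ in one round. These guarantees need no model, and they concern the objective value rather than the distance to a ground truth. Hillebrand et al.~\cite{H2} showed that interaction helps in finding a Condorcet winner. Our Theorem~\ref{thm:margin} is an analogue of their one-round lower bound that applies at constant failure probability. Xu et al.~\cite{Xu} studied privatized comparisons under parametric comparison models, and Busa-Fekete et al.~\cite{BFZ} studied private uniformity testing against \textsf{Mallows} alternatives.

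Without privacy, $\Theta(\log(m/\delta))$ rankings are needed to recover $\sigma$ for fixed $\theta$~\cite{CPS}. Sima et al.~\cite{Sima} used quantized positions for federated aggregation. Noisy sorting~\cite{Feige} combined with randomized response gives exact recovery from $O(m\log(m/\delta)/(\epsilon^2\theta^2))$ agents for $\epsilon\le1$, but it chooses its queries adaptively over many rounds. We know of no earlier one-round protocol with this guarantee, and of no earlier matching lower bound.

Several of our tools are borrowed. The local randomizer is the Hadamard frequency oracle~\cite{BNST}, which is built on randomized response~\cite{Warner}. Locating a scalar coarsely and then refining it from non-adaptive reports appears in Joseph et al.~\cite{JKMW}, as does finding an unknown scale from the concentration of histograms. Miao~\cite{Miao} and Lau and Scarlett~\cite{LS} gave order-optimal non-adaptive refinements for one-bit mean estimation. Sorting by the number of wins was analyzed in~\cite{CFR}. In the lower bound, the use of~\eqref{eq:rect} follows~\cite{DR,JMNR,BCO}. The passage from sub-Gaussian likelihood ratios to information bounds follows~\cite{BCO,ACST}. The likelihood ratios of the \textsf{Mallows} model are dependent, and we prove that they are jointly sub-Gaussian with Chatterjee's method of exchangeable pairs~\cite{Chatterjee}.

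\section{Locally Private Rank Aggregation}\label{sec:prot}

In this section we state the problem and describe \GS{}.

\subsection{Problem Formalization}

The agents hold independent rankings $L_1,\dots,L_n\sim P_\sigma$, with $\sigma$ unknown. The curator declares an order for each pair of alternatives and outputs a ranking $\widehat L$. Utility is measured by the number $\Err$ of declarations that disagree with $\sigma$, which is the quantity analyzed in~\cite{YLL}, and by $\KT(\widehat L,\sigma)$. Privacy must hold for all inputs, whether or not they follow the model.

\subsection{Protocol Overview}

Each agent sends at most $K=\lceil\epsilon\rceil\le m$ reports. There are $nK$ slots, numbered from $0$. Slot $s$ belongs to agent $\lfloor s/K\rfloor+1$ and concerns the alternative $a_{(s\bmod m)+1}$. We use $N=\lfloor nK/m\rfloor$ slots for each alternative, and these belong to distinct agents. If $N=0$, the output is arbitrary. Put
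\[
\rho=\frac{e^{\epsilon/K}-1}{e^{\epsilon/K}+1},\qquad T=N\rho^2.
\]
Given a parameter $\theta_0\in(0,1]$, the grid width is
\[
W=\min\{m,\lceil w(\theta_0)\rceil\},\qquad\text{where }w(\theta_0)=\max\{16/\theta_0,\ me^{-T/256}\}.
\]
The grid is $\mathcal G=\{0,\dots,\lceil(m-1)/W\rceil\}$, so $|\mathcal G|\le3m/W$. A position $x$ is rounded to $k\in\mathcal G$ with probability
\[
\tau_k(x)=\max\{0,\ 1-|x/W-k|\}.
\]
These weights satisfy $\sum_k\tau_k(x)=1$ and $\sum_kk\tau_k(x)=x/W$. Because the rounding is unbiased, the curator can separate positions that are much closer than $W$.

\subsection{Local Perturbation}

Identify each $k\in\mathcal G$ with its binary string of length $\lceil\log_2|\mathcal G|\rceil$. For a string $v$ of that length, let $h_v(k)=(-1)^{\langle v,k\rangle}$. In Algorithm~\ref{alg:local}, the agent rounds a position, hashes it to one sign, and applies randomized response.

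\begin{algorithm}[h]
\small
\caption{Local Perturbation in \GS{}}\label{alg:local}
\begin{algorithmic}[1]
\Require Ranking $L_i$, width $W$, budget $\epsilon$
\For{each used slot of agent $i$, concerning an alternative $a$}
\State Draw $G\in\mathcal G$ with $\Pr[G=k]=\tau_k(L_i(a))$, and draw a uniform string $v$
\State Set $o=h_v(G)$ with probability $(1+\rho)/2$, and $o=-h_v(G)$ otherwise
\State Send $(v,o)$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Post-processing}

In Algorithm~\ref{alg:post}, the curator first estimates the histogram of each rounded position and finds its mode. Secondly, it compares each pair. Distant modes decide the comparison directly. Otherwise it compares the first moments of the two histograms over a \emph{common} window. Truncation biases both moments, but Lemma~\ref{lem:gap} shows that it preserves their order. Finally, it sorts the alternatives. Ties are broken arbitrarily.

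\begin{algorithm}[h]
\small
\caption{Post-processing in \GS{}}\label{alg:post}
\begin{algorithmic}[1]
\Require The $N$ reports on each alternative
\For{each $a\in A$}
\State $\widehat p_a(k)\gets\frac1{N\rho}\sum_{(v,o)\text{ on }a}o\,h_v(k)$ for $k\in\mathcal G$, and $k_a\gets\arg\max_k\widehat p_a(k)$
\EndFor
\For{each pair $(a,b)=(a_j,a_l)$ with $j<l$}
\If{$|k_a-k_b|\ge3$}
\State $\texttt{cmp}(a,b)\gets k_b-k_a$
\Else
\State $\texttt{cmp}(a,b)\gets\sum_{k\in\mathcal G,\,|k-k_a|\le4}(k-k_a)\big(\widehat p_b(k)-\widehat p_a(k)\big)$
\EndIf
\State Declare $a$ before $b$ if $\texttt{cmp}(a,b)>0$, and $b$ before $a$ otherwise
\EndFor
\State $s_a\gets$ the number of alternatives declared before $a$, for each $a$
\State \Return the ranking $\widehat L$ by increasing $s_a$
\end{algorithmic}
\end{algorithm}

\subsection{Solutions for Unknown Dispersion}\label{sec:pilot}

The width can also be learned. We split the agents into groups of equal size, discard the remainder, and compute $N$ and $T$ from the group size.

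\paragraph{Two rounds.} There are two groups, and the first is a pilot. Let $\mathcal V$ be the set of those integers $1,2,4,\dots$ that lie in $[me^{-T/256},m]$, so $|\mathcal V|\le m$. In the pilot, the slots normally assigned to $a_j$ report on $a_1$, using the $j$th width in $\mathcal V$. They are unused if $j>|\mathcal V|$. Let $\widehat V$ be the least width whose estimated histogram has an entry of at least $1/4$. Set $W=\min\{m,512\widehat V\}$, or $W=m$ if there is no such width. The second group runs \GS{} with width $W$.

\paragraph{One round.} The width $W$ is either $m$ or a power of two. We run the pilot together with one group for each possible $W$, which makes at most $\log_2m+3$ groups. The curator keeps the result of the group that the pilot selects.

\section{Theoretical Analysis}\label{sec:ana}

We prove privacy, utility and optimality, and then account for the computational cost. The optimal error is described by
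\[
\Psi_\theta(t)=\min\Big\{m^2,\ m^2e^{-t}+\frac m{\theta\sqrt t}\,e^{-\theta^2t}\Big\}.
\]
Considering the cases $m\theta\sqrt t\ge1$ and $m\theta\sqrt t<1$ separately gives
\begin{equation}\label{eq:psi}
\Psi_\theta(t)\le2m^2e^{-\theta^2t}.
\end{equation}

\subsection{Privacy Guarantee}

\begin{theorem}
\GS{} and both solutions of Section~\ref{sec:pilot} satisfy $\epsilon$-LDP.
\end{theorem}
\begin{proof}
The string $v$ is independent of $L_i$. Given $v$, each value of $o$ has probability between $(1-\rho)/2$ and $(1+\rho)/2$, and the ratio of these numbers is $e^{\epsilon/K}$. An agent sends at most $K$ reports, which are independent given $L_i$ and the widths. Nothing else accesses $L_i$.
\end{proof}

\subsection{Utility Guarantee}

\subsubsection{Analysis of \GS{}}

\begin{theorem}\label{thm:upper}
For all $n\ge1$, $0<\theta_0\le\theta\le1$ and $\sigma$, the one-round protocol \GS{} with parameter $\theta_0$ satisfies
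\[
\E\,\KT(\widehat L,\sigma)\le4\,\E\,\Err\le C\,\Psi_{\theta_0}(ct).
\]
\end{theorem}

The proof uses two lemmas. The first collects properties of the model. Its part (a) is due to Bhatnagar and Peled~\cite{BP}, and parts (b) and (c) use the same insertion argument.

\begin{lemma}\label{lem:mallows}
The following hold whenever the indices are in range.
\begin{enumerate}
\item[(a)] $\Pr[|X_r-r|\ge k]\le2\phi^k$ for integers $k\ge1$. Hence $\E|X_r-r|\le2/\theta$.
\item[(b)] $\Pr[X_r=x]\le2/\ell$ for every $x$.
\item[(c)] $\Pr[|X_{r+1}-X_r|>\ell/8]\ge1/2$.
\item[(d)] Let $X^+$ and $X^-$ be the larger and the smaller of $X_r,X_{r+1}$. For every function $g$,
\[
\E g(X_{r+1})-\E g(X_r)=\theta^*\,\E[g(X^+)-g(X^-)].
\]
\end{enumerate}
\end{lemma}
\begin{proof}
The reflection $(X_r)_r\mapsto(m-1-X_{m-1-r})_r$ preserves the number of inversions, and hence the law of $X$.

(a) Later insertions never decrease a position, so $X_r\ge r-Z_r$. Also $\Pr[Z_r\ge k]\le\phi^k$. Reflection gives the other tail.

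(b) By reflection, assume $r+1\ge m/2$. Then $1+\dots+\phi^r\ge\ell/2$, so each value of $Z_r$ has probability at most $2/\ell$. Given the other insertion variables, $X_r$ is an injective function of $Z_r$.

(c) By reflection, assume $r+2\ge m/2$, so each value of $Z_{r+1}$ has probability at most $2/\ell$. Given $Z_0,\dots,Z_r$, at most $\ell/4$ values place $\sigma^{-1}(r+1)$ within distance $\ell/8$ of $\sigma^{-1}(r)$. Later insertions never decrease this distance.

(d) If $X_r<X_{r+1}$, exchanging these two values adds exactly one inversion. Given $(X^-,X^+)$, the two orders therefore have probabilities $1/(1+\phi)$ and $\phi/(1+\phi)$. Their difference is $\theta^*$.
\end{proof}

Call an integer width $W\le m$ \emph{admissible} if $W=m$ or $W\ge16/\theta$. For $z\in\mathcal G$, define
\[
g_z(x)=\sum_{k\in\mathcal G,\,|k-z|\le4}(k-z)\tau_k(x),\qquad\text{and let}\qquad\eta=\frac{\theta\ell}{40W}.
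\]

\begin{lemma}\label{lem:gap}
Let $W$ be admissible. If $r<r'$ are positions with $|r/W-z|\le3$ and $|r'/W-z|\le3$, then $\E g_z(X_{r'})-\E g_z(X_r)\ge\eta(r'-r)$.
\end{lemma}
\begin{proof}
By telescoping, it suffices to treat $r'=r+1$. We have $|g_z|\le4$, and $g_z(x)=x/W-z$ for positions in the window $|x/W-z|\le4$. Let $p$ be the probability that $X_r$ or $X_{r+1}$ lies outside this window. The difference $g_z(X^+)-g_z(X^-)$ equals $(X^+-X^-)/W$ when both lie inside, and is always at least $-8$. Lemma~\ref{lem:mallows}(c) and $\ell\le W$ give
\[
\E[g_z(X^+)-g_z(X^-)]\ge\frac\ell{8W}\Big(\frac12-p\Big)-8p\ge\frac\ell{16W}-9p.
\]
If $W=m$, then $p=0$. Otherwise let $u=\theta W\ge16$. Then $p\le4e^{-u}$ by Lemma~\ref{lem:mallows}(a), and $\ell/W\ge1/(2u)$ by~\eqref{eq:ell}. Hence $9p\le72ue^{-u}\ell/W\le\ell/(80W)$. In both cases the expectation is at least $\ell/(20W)$. Now apply Lemma~\ref{lem:mallows}(d) and $\theta^*\ge\theta/2$.
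\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
A wrong declaration changes two of the scores $s_a$ by one each, so $\sum_a|s_a-\sigma(a)|\le2\Err$. The sorted order $\widehat L$ minimizes $\sum_a|s_a-L(a)|$ over rankings $L$. The triangle inequality and~\eqref{eq:dg} give $\KT(\widehat L,\sigma)\le4\Err$.

It remains to bound $\E\,\Err$. Since $\Err\le m^2$, we may assume $t\ge1$. Then $nK\ge n\kappa\ge m$, so $N\ge nK/(2m)$. Also $\rho=\tanh(\epsilon/(2K))\ge0.46\,\epsilon/K$ and $\epsilon^2/K\ge\kappa/2$. Therefore $T\ge t/20$. We shall use only the following properties of $W$:
\begin{equation}\label{eq:W}
W\text{ is admissible},\qquad me^{-T/256}\le W\le\min\{m,\,1024\,w(\theta_0)\}.
\end{equation}

\emph{Step 1: histograms.} Let $p_a(k)=\E\tau_k(X_{\sigma(a)})$. Since $\E_v[h_v(k)h_v(k')]=\mathbf 1[k=k']$, the estimate $\widehat p_a(k)$ has mean $p_a(k)$. It averages $N$ independent terms in $[-1/\rho,1/\rho]$. Hoeffding's inequality and a union bound give
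\begin{equation}\label{eq:hist}
\Pr\Big[\max_k|\widehat p_a(k)-p_a(k)|\ge\tfrac18\Big]\le\frac{6m}We^{-T/128}.
\end{equation}
Call $a$ \emph{good} if this event does not occur.

We claim that a good $a$ satisfies $|k_a-\sigma(a)/W|\le1$. If $W=m$, this holds because $\mathcal G=\{0,1\}$. If $W\ge16/\theta$, then $|p_a(k)-\tau_k(\sigma(a))|\le2/(\theta W)\le1/8$, because $\tau_k$ is $1/W$-Lipschitz. The grid point nearest to $\sigma(a)/W$ has $\tau_k(\sigma(a))\ge1/2$, and so $\widehat p_a(k)>1/4$. Every grid point at distance at least one has $\tau_k(\sigma(a))=0$, and so $\widehat p_a(k)<1/4$. This proves the claim.

\emph{Step 2: one pair.} Consider a pair $(a,b)$ with $|\sigma(a)-\sigma(b)|=d$, and suppose both are good. If $|k_a-k_b|\ge3$, the declaration is correct. Otherwise $k_a$ lies in the deterministic set
\[
\{z\in\mathcal G:\ |z-\sigma(a)/W|\le1,\ |z-\sigma(b)/W|\le3\},
\]
which has at most three elements.

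Fix $z$ in this set. The sum $\sum_{|k-z|\le4}(k-z)\widehat p_a(k)$ has mean $\E g_z(X_{\sigma(a)})$ and averages $N$ independent terms in $[-20/\rho,20/\rho]$. The same holds for $b$. By Lemma~\ref{lem:gap}, the two means are correctly ordered and differ by at least $\eta d$. A wrong declaration with $k_a=z$ requires one of the two sums to deviate by at least $\eta d/2$ in a specified direction. Hoeffding's inequality and a union bound over $z$ give
\[
\Pr[(a,b)\text{ is declared wrongly}]\le\frac{12m}We^{-T/128}+6e^{-\alpha d^2},\qquad\alpha=\frac{T\eta^2}{3200}.
\]
This uses no independence between $a$ and $b$, or between $k_a$ and the sums.

\emph{Step 3: all pairs.} There are fewer than $m$ pairs at each distance $d$. Moreover,
\[
\sum_{d\ge1}e^{-\alpha d^2}\le e^{-\alpha/2}\sum_{d\ge1}e^{-\alpha d^2/2}\le e^{-\alpha/2}\sqrt{\pi/(2\alpha)}.
\]
With the lower bound on $W$ in~\eqref{eq:W}, this gives
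\begin{equation}\label{eq:sum}
\E\,\Err\le6m^2e^{-T/256}+Cm\,\alpha^{-1/2}e^{-\alpha/2}.
\end{equation}
By~\eqref{eq:ell} and $\theta\ge\theta_0$, we have $\eta\ge\min\{\theta_0m,1\}/(80W)$.

If $w(\theta_0)=16/\theta_0$, then $W\le2^{14}\min\{m,1/\theta_0\}$. Hence $\eta\ge c\theta_0$ and $\alpha\ge c\theta_0^2t$.

Otherwise $\theta_0m>1$ and $W\le1024\,me^{-T/256}$. Since $T\ge1/20$, we get $\alpha^{-1/2}\le CW$, so the last term of~\eqref{eq:sum} is at most $Cm^2e^{-T/256}$.

In both cases the theorem follows from $T\ge t/20$ and $\Err\le m^2$.
\end{proof}

Taking $\theta_0=\theta$, we make three observations. 1) By~\eqref{eq:psi}, the error is at most $Cm^2e^{-c\theta^2t}$, whereas the exponent of $\mu$ is of order $\theta^2t/m$. 2) For $C\log m\le t\le\theta^{-2}$, the error is $O(m/(\theta\sqrt t))$, whereas $\mu$ is still of order $m^2$. 3) For fixed $\theta$ and $\epsilon$, already $O(m)$ agents order $99\%$ of the pairs correctly in expectation.

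\subsubsection{Analysis for Unknown Dispersion}

\begin{theorem}\label{thm:adapt}
For all $n$, $\theta\in(0,1]$ and $\sigma$, the expectations of $\Err$ and $\KT(\widehat L,\sigma)$ are at most $C\Psi_\theta(ct)$ for the two-round solution of Section~\ref{sec:pilot}. They are at most $C\Psi_\theta(ct/\log m)$ for the one-round solution.
\end{theorem}
\begin{proof}
Suppose there are $g$ groups, and let $t'=\lfloor n/g\rfloor\kappa/m$. If $t'<1$, then $t/g<2$ and the claim is trivial. Otherwise $t'\ge t/(2g)$ and $T\ge t'/20$.

Sum~\eqref{eq:hist} over the widths in $\mathcal V$. Except with probability $12e^{-T/256}$, all pilot estimates have error below $1/8$. The exceptional event contributes at most $12m^2e^{-T/256}$ to the expected error. Outside it, we verify~\eqref{eq:W} with $\theta_0=\theta$.

At the width $\widehat V$, some $p_{a_1}(k)$ exceeds $1/8$. Lemma~\ref{lem:mallows}(b) gives $p_{a_1}(k)\le(2/\ell)\sum_x\tau_k(x)\le2\widehat V/\ell$. Thus $512\widehat V>32\ell\ge16\min\{m,1/\theta\}$, and $W$ is admissible. The default $W=m$ is also admissible, and $W\ge me^{-T/256}$ in either case.

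By Step 1 above, every width in $\mathcal V$ that is at least $16/\theta$ produces an entry above $1/4$. If $2w(\theta)\le m$, then $\mathcal V$ meets $[w(\theta),2w(\theta)]$, so $W\le1024\,w(\theta)$. Otherwise $W\le m<2w(\theta)$.

The selected group is independent of the pilot, so the proof of Theorem~\ref{thm:upper} applies to it with $t'$ in place of $t$.
\end{proof}

\subsection{Optimality}

\subsubsection{Analysis of Arbitrary Protocols}

\begin{theorem}\label{thm:lower}
Let $0<\theta\le0.9$ and $n\ge1$, and let $\sigma$ be uniformly random. Every $\epsilon$-LDP protocol, with any amount of interaction, satisfies
\[
\E\,\KT(\widehat L,\sigma)\ge c\,\Psi_\theta(Ct).
\]
\end{theorem}

Let $M_\sigma$ be the law of the transcript when the ground truth is $\sigma$. Write $QP$ for the output law of a channel $Q$ with input law $P$. The first lemma reduces an interactive protocol to single agents.

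\begin{lemma}\label{lem:dec}
Fix $\sigma$. There are $\epsilon$-DP channels $Q_1,\dots,Q_n$ such that, for every $\sigma'$,
\[
\KL(M_\sigma\|M_{\sigma'})=\sum_{i=1}^n\KL(Q_iP_\sigma\|Q_iP_{\sigma'}).
\]
Moreover, every $\epsilon$-DP channel $Q$ satisfies $\KL(QP\|QP')\le\kappa$ for all $P,P'$, and the mutual information between its input and output is at most $\kappa$.
\end{lemma}
\begin{proof}
Let $Q_i$ map $L_i$ to the transcript when the other rankings are drawn from $P_\sigma$. It is a mixture of $\epsilon$-DP channels, so it is $\epsilon$-DP. Put $q_i^\sigma(y)=\sum_LP_\sigma(L)q_i(y,L)$. By~\eqref{eq:rect}, $Q_iP_\sigma=M_\sigma$ has density $\prod_jq_j^\sigma$, and $Q_iP_{\sigma'}$ has density $q_i^{\sigma'}\prod_{j\ne i}q_j^\sigma$. Both sides of the identity therefore equal $\sum_i\E_{M_\sigma}\log(q_i^\sigma/q_i^{\sigma'})$.

The function $f=\log(dQP/dQP')$ takes values in $[-\epsilon,\epsilon]$, so $\E_{QP}f\le\epsilon$. Hoeffding's lemma gives $1=\E_{QP}e^{-f}\le\exp(-\E_{QP}f+\epsilon^2/2)$, so also $\E_{QP}f\le\epsilon^2/2$. The mutual information is an average of such divergences, with $P$ a point mass.
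\end{proof}

Next we construct many nearby ground truths. Fix an integer $d$ with $1\le d\le\min\{m/2,1/\theta\}$. Take $\lfloor m/(2d)\rfloor$ disjoint blocks of $2d$ consecutive positions. In each block, pair every position $u$ of the first half with $u+d$. This gives
\[
J=d\lfloor m/(2d)\rfloor\ge m/4
\]
disjoint pairs $(u_j,u_j+d)$. Let $\sigma^j$ be $\sigma$ with the alternatives at the $j$th pair of positions exchanged. The next lemma shows that a protocol must divide its information among these exchanges.

\begin{lemma}\label{lem:info}
For $\theta\le0.9$ and every $\sigma$,
\[
\frac1J\sum_{j=1}^J\KL(M_\sigma\|M_{\sigma^j})\le C\theta^2d^2t.
\]
\end{lemma}
\begin{proof}
Let $\beta=-\log\phi$. Then $\beta\le3\theta$, so $\beta d\le3$. Represent a ranking by its vector $X$ relative to $\sigma$, and write $P=P_\sigma$. Let $S_j$ exchange the coordinates $u_j$ and $u_j+d$ of $X$, so that $P_{\sigma^j}=P\circ S_j$. Counting inversions gives
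\[
\lambda_j:=\frac{P\circ S_j}P-1=e^{-\beta H_j}-1,
\]
where, with $u=u_j$,
\[
H_j=\sgn(X_{u+d}-X_u)+\sum_{u<r<u+d}\big[\sgn(X_r-X_u)+\sgn(X_{u+d}-X_r)\big].
\]
Since $|H_j|\le2d$, we have $e^{-6}\le1+\lambda_j\le e^6$ and $|\lambda_j|\le2e^6\beta d$.

\emph{Step 1: the exchanges interact weakly.} Let $k\ne j$. If the two pairs are in different blocks, $S_j$ does not change $H_k$. If they share a block, $S_j$ changes at most two bracketed terms of $H_k$, each by at most $4$. Hence $|\lambda_k\circ S_j-\lambda_k|\le\Gamma_{jk}$ for all $j,k$, where
\[
\Gamma_{jk}=\begin{cases}4e^6\beta d&\text{if }k=j,\\8e^6\beta&\text{if $k\ne j$ share a block},\\0&\text{otherwise.}\end{cases}
\]
The matrix $\Gamma$ is symmetric and nonnegative, with row sums at most $12e^6\beta d$. Its operator norm obeys the same bound.

\emph{Step 2: the vector $(\lambda_j)_j$ is sub-Gaussian.} Fix a unit vector $\xi\in\mathbb R^J$, and let $|\xi|$ be its entrywise absolute value. Put $F=\sum_j\xi_j\lambda_j$. For $s\ge0$, put $f=e^{sF}$ and $\Lambda(s)=\E_Pf$. The function $\lambda_jP=P\circ S_j-P$ changes sign under the involution $S_j$. Therefore
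\[
\E_P[\lambda_jf]=\tfrac12\E_P[\lambda_j(f-f\circ S_j)].
\]
The inequality $|e^x-e^y|\le|x-y|(e^x+e^y)/2$ and Step 1 give
\[
|f-f\circ S_j|\le s\,(\Gamma|\xi|)_j\,\frac{f+f\circ S_j}2.
\]
Also $\E_P[f\circ S_j]=\E_P[(1+\lambda_j)f]\le e^6\Lambda(s)$. Combining these bounds,
\[
\Lambda'(s)=\sum_j\xi_j\E_P[\lambda_jf]\le e^{12}\beta d\,\big(|\xi|^{\top}\Gamma|\xi|\big)\,s\Lambda(s)\le\nu s\Lambda(s),
\qquad\nu=12e^{18}\beta^2d^2.
\]
Thus $\log\Lambda(s)\le\nu s^2/2$. For any distribution $P'$ on rankings, the Donsker--Varadhan inequality gives $s\E_{P'}F\le\KL(P'\|P)+\nu s^2/2$. Optimizing over $s$ and $\xi$ yields
\begin{equation}\label{eq:trans}
\sum_j(\E_{P'}\lambda_j)^2\le2\nu\,\KL(P'\|P).
\end{equation}

\emph{Step 3: one private channel.} Let $Q$ be $\epsilon$-DP, with input law $P$. Let $P^y$ be the posterior law of the input given the output $y$, and put $x_j(y)=\E_{P^y}\lambda_j$. The density of $QP_{\sigma^j}$ with respect to $QP$ is $1+x_j\ge e^{-6}$, and $\E_{QP}x_j=0$. Using $x-\log(1+x)\le x^2/(1+x)$ and then~\eqref{eq:trans},
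\[
\sum_j\KL(QP\|QP_{\sigma^j})=\sum_j\E_{QP}[x_j-\log(1+x_j)]\le2e^6\nu\,\E_{y\sim QP}\KL(P^y\|P).
\]
The last expectation is the mutual information of $Q$, which is at most $\kappa$. Sum over the $n$ channels of Lemma~\ref{lem:dec}, which do not depend on $j$, and divide by $J\ge m/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Write $R=\E\,\KT(\widehat L,\sigma)$.

\emph{Step 1: local errors.} We use Assouad's method. Let $E_j(\sigma)$ be the event that $\widehat L$ places $\sigma^{-1}(u_j+d)$ before $\sigma^{-1}(u_j)$. On this event, these two alternatives contribute at least $d$ to $\sum_a|\widehat L(a)-\sigma(a)|$. By~\eqref{eq:dg},
\[
\KT(\widehat L,\sigma)\ge\frac d2\sum_j\mathbf 1[E_j(\sigma)].
\]
The event $E_j(\sigma^j)$ is the complement of $E_j(\sigma)$, so~\eqref{eq:bh} gives
\[
M_\sigma(E_j(\sigma))+M_{\sigma^j}(E_j(\sigma^j))\ge\tfrac12\exp\big(-\KL(M_\sigma\|M_{\sigma^j})\big).
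\]
Average over $j$ and $\sigma$, noting that $\sigma^j$ is also uniform. Jensen's inequality and Lemma~\ref{lem:info} give
\begin{equation}\label{eq:local}
R\ge\frac{md}{32}\,e^{-C\theta^2d^2t}\qquad\text{for every integer }1\le d\le\min\{m/2,1/\theta\}.
\end{equation}

\emph{Step 2: global errors.} We claim that
\begin{equation}\label{eq:global}
R\ge cm^2e^{-Ct}.
\end{equation}
If $m<2e^{2t+3}$, then $m>m^2e^{-2t-3}/2$, and the claim follows from~\eqref{eq:local} with $d=1$.

Otherwise let $D=m^2e^{-2t-3}-m\ge m^2e^{-2t-3}/2$. Counting insertion vectors shows that at most $\binom{\lfloor D\rfloor+m}m\le(e(D+m)/m)^m$ rankings lie within distance $D$ of a given ranking. As $m!\ge(m/e)^m$, they form a fraction at most $e^{-m(2t+1)}$ of all rankings. By convexity and Lemma~\ref{lem:dec},
\begin{equation}\label{eq:mi}
I(\sigma;Y)\le n\kappa=mt.
\end{equation}
Apply~\eqref{eq:dp} to the joint law of $(\sigma,Y)$ and the product of its marginals. This gives
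\[
\Pr[\KT(\widehat L,\sigma)\le D]\le\frac{mt+\log2}{m(2t+1)}\le\frac12.
\]
Hence $R\ge D/2$, which proves~\eqref{eq:global}.

\emph{Step 3: choice of $d$.} If $t\le1$, then~\eqref{eq:global} gives $R\ge cm^2$ and we are done. Let $t>1$. If $\theta^2t\ge1$, use~\eqref{eq:local} with $d=1$. Otherwise use $d=\lfloor\min\{m/2,1/(\theta\sqrt t)\}\rfloor$. In both cases,
\[
R\ge c\min\Big\{m^2,\ \frac m{\theta\sqrt t}e^{-C\theta^2t}\Big\}.
\]
Averaging this bound with~\eqref{eq:global} proves the theorem.
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} place the minimax error between $c\Psi_\theta(Ct)$ and $C\Psi_\theta(ct)$ for $\theta\le0.9$. When $\theta$ is known, interaction therefore saves only constant factors in the error and in the number of agents.

\subsubsection{Analysis of Exact Recovery}

\begin{theorem}\label{thm:exact}
Let $0<\delta\le1/4$ and $n^*=m\log(m/\delta)/(\theta^2\kappa)$.
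\begin{enumerate}
\item[(a)] There is a one-round $\epsilon$-LDP protocol, not depending on $\theta\in(0,1]$, that outputs $\sigma$ with probability at least $1-\delta$ whenever $n\ge Cn^*$.
\item[(b)] Suppose that $\theta\le0.9$ or $\delta=1/4$. Any interactive $\epsilon$-LDP protocol that outputs $\sigma$ with probability at least $1-\delta$, for every $\sigma$, has $n\ge cn^*$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Run \GS{} with $\theta_0=\min\{1,\sqrt{C_1\log(m/\delta)/t}\}$, for a large absolute constant $C_1$. If $n\ge C_1n^*$, then $\theta_0\le\theta$ and $\theta_0^2t=C_1\log(m/\delta)$. Markov's inequality, Theorem~\ref{thm:upper} and~\eqref{eq:psi} bound the failure probability by $Cm^2(m/\delta)^{-cC_1}\le\delta$.

(b) First let $\theta\le0.9$. Take $d=1$, so that $J=\lfloor m/2\rfloor$. Draw $\sigma$ and $j$ uniformly and independently, and compare the two laws of $(\sigma,j,Y)$ with $Y\sim M_\sigma$ and with $Y\sim M_{\sigma^j}$. By Lemma~\ref{lem:info}, their divergence is at most $C\theta^2t$.

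The event $\widehat L=\sigma$ has probability at least $1-\delta$ under the first law. Under the second law, the actual ground truth $\sigma^j$ and the transcript are jointly independent of $j$. Given them, $\sigma$ is uniform among $J$ distinct wrong answers, so the event has probability at most $\delta/J$. By~\eqref{eq:dp} and $J/\delta\ge4$,
\[
C\theta^2t\ge\tfrac34\log(J/\delta)-\log2\ge\tfrac14\log(J/\delta)\ge c\log(m/\delta).
\]

Now let $\theta>0.9$ and $\delta=1/4$. The bound~\eqref{eq:mi} holds for every $\theta$. With~\eqref{eq:dp}, it gives $mt\ge\mathrm{kl}(3/4\,\|\,1/m!)\ge cm\log m$, as required.
\end{proof}

At $\epsilon=m$ we have $n^*=\log(m/\delta)/\theta^2$. For fixed $\theta$, this is the order needed without any privacy~\cite{CPS}.

\subsubsection{Analysis under Pairwise Margins Alone}

Say that a distribution on rankings has \emph{margin $\gamma$ around $\sigma$} if it orders each pair as $\sigma$ does with probability at least $(1+\gamma)/2$. The derivation of $\mu$ in~\cite{YLL} needs only margin $\theta^*$. Under this weaker hypothesis, the factor $m(m-1)$ in the exponent cannot be improved in one round.

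\begin{theorem}\label{thm:margin}
Let $\epsilon\le1$ and $0<\gamma\le1/(2\pi)$. For every one-round $\epsilon$-LDP protocol, there are a ranking $\sigma$ and a distribution with margin $\gamma$ around $\sigma$ for which
\[
\Pr[\widehat L\ne\sigma]\ge\frac14\exp\Big(-\frac{30\epsilon^2\gamma^2n}{m(m-1)}\Big).
\]
\end{theorem}
\begin{proof}
Let $U$ be uniform on $[0,1]^A$, and let $L_U$ rank the alternatives by increasing $U_a$. For each pair $(a,b)=(a_j,a_l)$ with $j<l$, put $f_{ab}=\sin(2\pi(U_b-U_a))$. Integrating $f_{ab}$ over either of its variables gives zero. These functions are therefore centered and mutually orthogonal, and $f_{ab}$ is orthogonal to the comparison sign of every other pair. Also $\E f_{ab}^2=1/2$, and
\[
\E[f_{ab}\sgn(U_b-U_a)]=\int_0^12(1-x)\sin(2\pi x)\,dx=\frac1\pi.
\]

Let $\sigma_{ab}^+$ begin with $a,b$ and let $\sigma_{ab}^-$ begin with $b,a$, with the other alternatives following in index order. Define $P_{ab}^\pm$ as follows. With probability $1/2$, choose uniformly between $\sigma_{ab}^+$ and $\sigma_{ab}^-$. Otherwise output $L_U$, where $U$ now has density $1\pm2\pi\gamma f_{ab}$. Under $P_{ab}^\pm$, the pair $(a,b)$ agrees with $\sigma_{ab}^\pm$ with probability $(1+\gamma)/2$, and every other pair agrees with probability $3/4$. So $P_{ab}^\pm$ has margin $\gamma$ around $\sigma_{ab}^\pm$.

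Fix the public coins and one agent's channel $Q$, and let $q(y)=\min_LQ(y\mid L)$. The variable $Q(y\mid L_U)$ lies in $[q(y),e^\epsilon q(y)]$, so its variance is at most $(e^\epsilon-1)^2q(y)^2/4$. Moreover,
\[
QP_{ab}^+(y)-QP_{ab}^-(y)=2\pi\gamma\,\E[Q(y\mid L_U)f_{ab}],\qquad QP_{ab}^-(y)\ge q(y).
\]
Bounding $\KL$ by the $\chi^2$-divergence and applying Bessel's inequality gives
\[
\sum_{(a,b)}\KL(QP_{ab}^+\|QP_{ab}^-)\le\frac{\pi^2\gamma^2(e^\epsilon-1)^2}2\sum_yq(y)\le15\gamma^2\epsilon^2.
\]
Sum over the agents and average over the public coins. For some pair, the two transcript laws have divergence at most $30\epsilon^2\gamma^2n/(m(m-1))$. Now apply~\eqref{eq:bh} to the event $\widehat L\ne\sigma_{ab}^+$.
\end{proof}

\subsection{Computational Complexity}

\paragraph{Running time.} In \GS{}, an agent spends $O(K\log m)$ time. The curator tallies the reports in $O(nK)$ word operations and computes each histogram by a fast Walsh--Hadamard transform in $O(m\log m)$ operations. Each comparison takes constant time, so the total is $O(nK+m^2\log m)$.

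\paragraph{Processing memory.} The curator stores $O(m^2/W)$ counters.

\paragraph{Communication cost.} An agent sends $O(K\log m)$ bits. If the strings $v$ are public coins, she sends at most $K$ bits, which is a single bit for $\epsilon\le1$.

\section{Conclusion}\label{sec:con}

We studied locally private aggregation of \textsf{Mallows} rankings. Reporting randomly rounded positions improves the error exponent of~\cite{YLL} by a factor of order $m$, still in one round. For $\theta\le0.9$ and $\epsilon\le m$, no interactive protocol does better, apart from constant factors in the error and in the number of agents. The results are theoretical: the constants are not optimized, and we have not evaluated the protocol on data.

Three questions remain: 1) the sharp constant in the threshold for exact recovery; 2) whether one round can attain the whole error curve for all $\theta$ at once, without the factor $\log m$ of Theorem~\ref{thm:adapt}; and 3) the optimal error as $\theta\to1$, where our matching lower bound covers only exact recovery with constant probability.

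\end{document}
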